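# Summarizing Incomplete Preferences in Sequential Majority Voting: Lower Bounds Beyond the Majority Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential majority voting with incomplete preferences and an unknown agenda, the majority graph determines the Condorcet winners but only approximates the weak and strong possible winners. We ask whether a richer summary of the profile can do better, and we prove unconditional lower bounds. Ballots are arbitrary partial orders over $m$ candidates, and a summary must remain usable when further ballots are added.

For $n=2^{o(m)}$ unweighted agents, determining either kind of possible winners takes $(1/4+o(1))nm^2$ bits, which is the cost of storing every ballot. For polynomially many agents, the same is true of any $o(m)$-approximation of the weak possible winners. If the summary consists of additive integer counters and the number of agents is unbounded, deciding whether a strong possible winner exists takes $2^{(1/4+o(1))m^2}$ counters. With $O(m^c)$ counters, for a fixed integer $c\ge3$ and large $m$, the best approximation ratio for weak possible winners is exactly $m/c$. We also give bounds for weighted agents, for interactive protocols and, when $m$ is a power of two, for balanced agendas.

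## Introduction

When all preferences are known, sequential majority voting needs little bookkeeping. Each district reports, for every two candidates, how many agents prefer the first to the second. The reports are added, and the totals give the winner of every agenda.

Pini, Rossi, Venable and Walsh (2008) studied what happens when the preferences are incomplete and the agenda is unknown. They showed that the majority graph still gives the weak and strong Condorcet winners exactly. It gives only a superset of the *weak possible winners*, who win some agenda in some completion of the preferences. Likewise, it gives a subset of the *strong possible winners*, who win some agenda in each completion. The graph forgets how the missing comparisons within a ballot constrain one another.

One may hope to improve these approximations by keeping a little more, such as statistics on triples of candidates. In this paper we determine how much more is needed. We allow arbitrary partial orders as ballots and place no limit on computation time. For unweighted agents and $m$ candidates, our main results are as follows.

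- For $n=2^{o(m)}$ agents, no summary that determines the weak or the strong possible winners saves even a constant fraction of the space used by the ballots. For polynomially many agents, this remains so for any $o(m)$-approximation of the weak possible winners (Theorem 1).
- Additive counters that work for any number of agents must number $2^{(1/4+o(1))m^2}$ just to decide whether there is a strong possible winner. Keeping one counter for every partial order has the same leading exponent (Theorem 3).
- For $3\le k<m$, approximating the weak possible winners within a ratio in $[m/(k+1),m/k)$ takes $\binom m{k+1}2^{\Theta(k^2)}$ such counters. Polynomially many counters therefore beat the answer "everyone may win" by only a constant factor (Theorem 4).

By comparison, $O(m^2\log(n+1))$ bits, or $O(m^2)$ counters, suffice for Condorcet winners. They also suffice for possible winners when the ballots are complete.

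## Background

**Preferences and profiles.** Let $\Omega$ be a set of $m$ candidates. A *ballot* is a strict partial order on $\Omega$, and a *completion* of it is a total order containing it. Every acyclic relation extends to a total order. In particular, every completion of the restriction of a ballot to a subset of $\Omega$ extends to a completion of the ballot.

A *profile* lists one ballot per agent, and $P+Q$ is the concatenation of $P$ and $Q$. Agents have weight 1 unless we say otherwise. Logarithms are in base 2, and $[q]=\{1,\dots,q\}$.

**Sequential majority voting.** An *agenda* is a binary tree with one leaf per candidate. At each internal node, the majority winner between the two children advances. We consider winners only when the total weight is odd, so that a complete profile induces a tournament.

A candidate wins some agenda iff it is in the *top cycle*, the set of candidates with a directed path to every other candidate (Miller 1977). The top cycle is the smallest nonempty set whose members beat all non-members. Thus the set $WP(P)$ of weak possible winners is the union of the top cycles of the completions of $P$. The set $SP(P)$ of strong possible winners is their intersection.

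**Summaries and tallies.** We use two models of what is kept. The first follows Chevaleyre et al. (2009).

**Definition 1.**

- A *summary* for $n$ agents is a function $\sigma$ on profiles of $n$ agents. Its *size* is the logarithm of the number of its values. It *answers* a question if, for all $P$ and $Q$ with odd total weight, a correct answer for $P+Q$ can be obtained from $\sigma(P)$ and $Q$.
- A *tally with $d$ counters* assigns a vector $\phi(R)\in\mathbb Z^d$ to each ballot $R$. It assigns to a profile $P$ the sum $\phi(P)$ of the vectors of its ballots. It *answers* a question if, for every $P$ with an odd number of agents, a correct answer for $P$ can be obtained from $\phi(P)$.

To *determine* a set is to answer what that set is. To *separate* two cases is to answer which of them holds, with either answer allowed if neither does. A *$\rho$-approximation* of $WP$ is a set containing $WP$ and having at most $\rho|WP|$ members. Notice that an approximation with $\rho<m/k$ separates $|WP|\le k$ from $WP=\Omega$.

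**Known results.** We use four facts.

- **(F1)** Let $\mu(x,y)=-\mu(y,x)$, for distinct $x,y\in\Omega$, be integers of the same parity. Some complete profile has majority margins $\mu$, and its number of agents has that parity (McGarvey 1953; Debord 1987).
- **(F2)** The number $\pi(m)$ of partial orders on $m$ labelled elements is $2^{m^2/4+O(m)}$ (Kleitman and Rothschild 1975).
- **(F3)** The number of partitions of the integer $W$ is $2^{O(\sqrt W)}$ (Hardy and Ramanujan 1918).
- **(F4)** Two parties holding subsets of $[N]$ must exchange $\Omega(N)$ bits to decide, with error probability at most $1/3$, whether the subsets intersect (Kalyanasundaram and Schnitger 1992).

## Profiles, majority graphs, and demands

Recording the exact support of every comparison does not repair the majority graph.

**Example 1.** Let $P$ have the ballots $\{A>C>B\}$, $\{A>B\}$ and a blank ballot. Let $P'$ have $\{A>B,\ A>C\}$, $\{A>B,\ C>B\}$ and a blank ballot. Each comparison is stated equally often in the two profiles.

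In both, $A$ beats $B$, so $B$ can win only if $B$ beats $C$ and $C$ beats $A$. In $P$ this requires the second agent to rank $B>C>A$, which is impossible. In $P'$ it is achieved by the completions $A>B>C$, $C>A>B$ and $B>C>A$. Hence $B$ is in $WP(P')$ but not in $WP(P)$.

What matters is which comparisons the agents can supply at the same time. By a *pair* we mean an ordered pair $(s,t)$ of distinct candidates. A total order *grants* it if it ranks $s>t$. Pairs are *disjoint* if they share no candidate.

**Definition 2.** A *demand* $\tau$ on a set $D$ of pairs assigns a nonnegative integer to each pair in $D$. A profile *meets* $\tau$ if it has a completion in which each $e\in D$ is granted by agents of total weight at least $\tau(e)$.

We first show that possible winners reveal whether a demand is met. Fix a partition $\Omega=S\cup T$ with $|S|=\lfloor m/2\rfloor$. A ballot is *two-level* if all its comparisons have the form $t>s$ with $t\in T$ and $s\in S$. Any set of such comparisons is a partial order.

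**Lemma 1.** *Let $\tau$ be a demand on $D$ and let $n\ge1$. In each case below there is a profile $Q$ for which the conclusion holds for all profiles $P$, possibly weighted, of total weight $n$.*

1. *Suppose $D\subseteq\{(v_0,v_1),\dots,(v_{k-1},v_k)\}$, where $k\ge2$ and the $v_i$ are distinct. Then $WP(P+Q)=\Omega$ if $P$ meets $\tau$, and $WP(P+Q)\subseteq\{v_1,\dots,v_k\}$ otherwise.*
2. *Suppose $m\ge6$ and $D\subseteq S\times T$. Provided the ballots of $P$ are two-level, $SP(P+Q)=\emptyset$ if $P$ meets $\tau$, and $SP(P+Q)=T$ otherwise.*

**Proof:** By (F1), we can add complete ballots that give each demanded pair $(s,t)$ the margin $n+1-2\tau(s,t)$. The total weight is then odd. If weight $g$ grants $(s,t)$ in a completion of $P$, the overall margin is $2(g-\tau(s,t))+1$. So $s$ beats $t$ iff $g\ge\tau(s,t)$. We can also fix the result of every other contest as we wish, by treating it as a demand of 0.

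1. Extend $\tau$ by zeros to the whole path. Fix all other contests according to the order
$$v_k>\dots>v_1>o_1>\dots>o_{m-k-1}>v_0,$$
where the $o_j$ are the remaining candidates. A completion that meets $\tau$ gives the cycle $v_0,v_1,\dots,v_k,o_1,\dots,o_{m-k-1},v_0$, so its top cycle is $\Omega$. In a completion that falls short on $(v_{i-1},v_i)$, the candidates $v_i,\dots,v_k$ beat all the others.

2. Extend $\tau$ by zeros to $S\times T$. Add one blank ballot, and apply the construction above to total weight $n+1$ and demand $\tau+1$. Fix strongly connected tournaments inside $S$ and inside $T$. The profile $Q$ consists of the blank ballot and the complete ballots.

   All ballots of $P$ and the blank ballot can rank $T$ above $S$. The top cycle is then $T$, so $SP(P+Q)\subseteq T$. If $P$ meets $\tau$, complete it accordingly and let the blank ballot rank $S$ above $T$. The top cycle is then $S$, so $SP(P+Q)=\emptyset$. Otherwise, in every completion some member of $T$ beats some member of $S$, so the top cycle contains $T$. □

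Thus a summary or tally that separates the two outcomes must give different values to profiles of equal total weight whenever exactly one of them meets $\tau$. Any $r\ge2$ disjoint pairs lie on a path with $k=2r-1$.

Several of our ballots are best described by a digraph $G$ whose vertices are disjoint pairs $e=(s_e,t_e)$. The *ballot of $G$* states $t_e>s_f$ for each arc $e\to f$. Loops are allowed. Two pairs *conflict* if there are arcs in both directions between them.

**Lemma 2.** *Some completion of the ballot of $G$ grants all pairs in a set $I$ iff $I$ contains no directed cycle or loop of $G$.*

**Proof:** Add the comparisons $s_e>t_e$, $e\in I$, to the ballot. A cycle in the resulting relation has the form $s_e>t_e>s_f>t_f>\dots>s_e$. These cycles correspond to the directed cycles and loops of $G$ within $I$. □

## The size of summaries

### Unweighted profiles

By (F2), listing the ballots takes $(1/4+o(1))nm^2$ bits. We show that this is optimal, including the constant.

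**Theorem 1.** *Let $m\to\infty$ and $\log n=o(m)$. A summary for $n$ agents has size at least $(1/4-o(1))nm^2$ in each of the following cases:*

1. *it determines $WP$;*
2. *it separates $SP=\emptyset$ from $|SP|\ge m/2$;*
3. *$n\le m^c$ for a fixed integer $c\ge1$, and it separates $|WP|\le4c+5$ from $WP=\Omega$.*

**Proof:** We give each agent an address, so that a demand can inspect one comparison in one ballot.

Choose $a$ and $\ell$ with $\binom a\ell\ge n$, and give the agents distinct $\ell$-element sets $A_1,\dots,A_n\subseteq[a]$. Let $q=\lfloor m/2\rfloor-a-1$. Take distinct candidates $s_0,\dots,s_a,x_1,\dots,x_q$ in $S$ and $t_0,\dots,t_a,y_1,\dots,y_q$ in $T$. Given arbitrary sets $B_1,\dots,B_n\subseteq[q]^2$, agent $v$ states:

- $t_0>s$ for all $s\in S\setminus\{s_0\}$, and $t>s_0$ for all $t\in T\setminus\{t_0\}$;
- $t_b>s_b$ for all $b\in[a]\setminus A_v$;
- $y_j>x_i$ for all $(i,j)\notin B_v$.

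Fix $v,i,j$. Demand $n-1$ on $(s_0,t_0)$. Demand 1 on $(x_i,y_j)$ and on each $(s_b,t_b)$ with $b\in A_v$. We claim that this demand is met iff $(i,j)\in B_v$.

An agent who grants $(s_0,t_0)$ ranks $t>s_0>t_0>s$ for every other demanded pair $(s,t)$, and so grants none of them. Hence a single agent $u$ must grant all the other demanded pairs. This forces $A_v\subseteq A_u$, so $u=v$, and then $(i,j)\in B_v$.

Conversely, suppose $(i,j)\in B_v$. The candidates in these $\ell+1$ pairs are mutually incomparable for agent $v$, who can therefore grant them all. Every other agent can grant $(s_0,t_0)$. This proves the claim.

Any two of the $2^{nq^2}$ profiles are thus told apart by a demand on $\ell+2$ disjoint pairs in $S\times T$. By Lemma 1, size $nq^2$ is needed in case 2. It is also needed to separate $|WP|\le2\ell+3$ from $WP=\Omega$.

For cases 1 and 2, take $\ell=\lceil\log n\rceil$ and $a=2\ell$. For case 3, take $\ell=2c+1$ and $a=\lceil\sqrt m\rceil$. For large $m$, both choices give $\binom a\ell\ge n$ and $q=(1/2-o(1))m$. □

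Case 3 shows that, for $n\le m^c$, any approximation ratio below $m/(4c+5)$ costs asymptotically as much as the exact answer.

### Weighted profiles

For fixed $m$, an unweighted profile can be stored in $O(\log n)$ bits by counting the ballots of each kind. Now let agents have positive integer weights, with each agent completing its ballot in a single way. A summary is then a function on the profiles of a given total weight $W$. For Condorcet winners, the pairwise totals still suffice and take $O(\log W)$ bits.

**Theorem 2.** *For fixed $m\ge3$, the least size of a summary that determines $WP$ for weighted profiles of total weight $W$ is $\Theta(\sqrt W)$. The same holds for $SP$ for fixed $m\ge6$.*

**Proof:** Up to the order of the agents, a profile is a list of $\pi(m)$ integer partitions, each with sum at most $W$. The upper bound follows from (F3).

For the lower bound we need two pairs $e,f$, a ballot $R$ that can grant either but not both, and a ballot $R_0$ that can grant neither. For $WP$, take $e=(A,B)$, $f=(B,C)$, $R=\{C>A\}$ and $R_0=\{C>B>A\}$. For $SP$, take two disjoint pairs in $S\times T$, with a conflict in $R$ and two loops in $R_0$.

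Let $N=\lfloor\sqrt{W/2}\rfloor$ and $X\subseteq\{N+1,\dots,2N\}$. The profile $P_X$ has an agent with ballot $R$ and weight $x$ for each $x\in X$. These weights have sum $\Sigma\le2N^2\le W$. Any remaining weight goes to $R_0$.

The demands met by $P_X$ determine $\Sigma$, as the largest value of $\tau(e)+\tau(f)$. For $x\le\Sigma$, the demand $(x,\Sigma-x)$ is met iff $x$ is a subset sum of $X$. When $N<x\le2N$, this holds iff $x\in X$. So the demands met determine $X$, and by Lemma 1 the summary takes at least $2^N$ values. □

## The size of tallies

A tally must work for any number of agents, so we can no longer give each agent an address. We instead construct large families of ballots whose multiplicities can all be recovered.

For nonnegative values $w$ on a set of pairs, let $h_R(w)$ be the largest total value of the pairs granted by a completion of the ballot $R$. A *probe on $D$* is a function $\Lambda$ of $R$ that is a finite linear combination of terms $h_R(w)$, with each $w$ defined on $D$.

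**Lemma 3.** *Let $R_1,\dots,R_K$ be ballots, and let $\Lambda_i$ be a probe on $D_i$ such that $\Lambda_i(R_j)\ne0$ iff $i=j$. Consider profiles made of these ballots. Suppose a summary for $n$ agents, or a tally, distinguishes two such profiles of equal size whenever a demand on some $D_i$ is met by exactly one of them. Then the summary has size at least $\log\binom{n+K-1}{n}$, and the tally has at least $K-1$ counters.*

**Proof:** Agents complete their ballots independently. So, for nonnegative $w$ on $D_i$,
$$\sum_{R\in P}h_R(w)=\max\Big\{\sum_{e\in D_i}w(e)\tau(e):\ \tau\text{ is a demand on }D_i\text{ met by }P\Big\}.$$
The demands met by $P$ therefore determine $\sum_{R\in P}\Lambda_i(R)$, and hence the multiplicity of $R_i$. All $\binom{n+K-1}{n}$ multisets of $n$ ballots must thus receive different values.

If a tally has $d<K-1$ counters, the $K$ vectors $(\phi(R_i),1)\in\mathbb Z^{d+1}$ satisfy a nontrivial integer relation. Its positive and negative parts are different multisets with the same size and the same tally, a contradiction. □

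Our probes detect ties. Write $\mathbf 1_J$ for the indicator of a set $J$. For integers $z_0,\dots,z_q$,
$$\sum_{J\subseteq\{0,\dots,q\}}(-1)^{|J|}\max_j\big(z_j+\mathbf 1_J(j)\big)=\begin{cases}-1&\text{if }z_0=\dots=z_q,\\0&\text{otherwise.}\end{cases}\tag{1}$$
Indeed, if some $z_j$ is below the maximum, adding $j$ to $J$ does not change the maximum, and the terms cancel in pairs. If all $z_j$ are equal, the sum is $\sum_{J\ne\emptyset}(-1)^{|J|}=-1$.

### Strong possible winners

**Theorem 3.** *Let $q=\lfloor m/2\rfloor-2\lceil\log m\rceil-1$ be positive, and let $K=2^{q^2}$. To separate $SP=\emptyset$ from $|SP|\ge m/2$, a tally needs at least $K-1$ counters. For every $n$, a summary for $n$ agents needs size at least $\log\binom{n+K-1}{n}$.*

**Proof:** Let $\ell=\lceil\log m\rceil$, and write $i_b$ for bit $b$ of the $\ell$-bit expansion of $i$. Take *rows* $x_0,\dots,x_q\in S$ and *columns* $y_0,\dots,y_q\in T$. From the other candidates form disjoint *control pairs* $(s_{b,c},t_{b,c})\in S\times T$, for $b\in[\ell]$ and $c\in\{0,1\}$.

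For each $B\subseteq[q]^2$, the two-level ballot $R_B$ states:

1. $y_j>x_i$ whenever $j\ge1$ and $(i,j)\notin B$;
2. $t_{b,c}>s_{b,1-c}$ for all $b,c$;
3. $y_j>s_{b,c}$ for all $j,b,c$;
4. $t_{b,c}>x_i$ whenever $i_b\ne c$.

Give $(x_i,y_0)$ a value $u_i\ge0$, and give $(x_i,y_j)$ the value $2^j$ for $j\ge1$. Give each control pair a value $H$ larger than the sum of all these values. Call the resulting vector $w_u$. Let $a_i(B)=\sum_{j:(i,j)\in B}2^j$, so that $a_0(B)=0$. We claim that
$$h_{R_B}(w_u)=\ell H+\max_{0\le i\le q}\big(u_i+a_i(B)\big).\tag{2}$$

For the lower bound, fix $i$. Let $Y$ consist of $y_0$ and the $y_j$ with $(i,j)\in B$. Rank the candidates in blocks as follows:
$$\text{rest of }T\ >\ x_i\ >\ Y\ >\ \{s_{b,i_b}:b\in[\ell]\}\ >\ \{t_{b,i_b}:b\in[\ell]\}\ >\ \text{rest of }S.$$
This respects items 1–4 and has value $\ell H+u_i+a_i(B)$.

For the upper bound, item 2 allows at most one granted control pair for each $b$. By the choice of $H$, an optimal completion grants exactly one, say $(s_{b,c_b},t_{b,c_b})$. If $i_b\ne c_b$ for some $b$, then $y_j>s_{b,c_b}>t_{b,c_b}>x_i$ for every $j$. Hence at most one row $x_i$ is ranked above any column. By item 1, it contributes at most $u_i+a_i(B)$. This proves (2).

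Now fix $B$, set $u_i=2^{q+1}-a_i(B)$, and define
$$\Lambda_B(R)=\sum_{J\subseteq\{0,\dots,q\}}(-1)^{|J|}h_R(w_{u+\mathbf 1_J}),$$
using the same sufficiently large $H$ in every term. By (1) and (2), $\Lambda_B(R_{B'})\ne0$ iff $a_i(B')-a_i(B)$ does not depend on $i$. This difference is 0 for $i=0$, so the condition says that $B'=B$.

Lemma 1(2) and Lemma 3, applied to the $K$ ballots $R_B$, complete the proof. □

Counting the ballots of each kind uses $\pi(m)$ counters and gives a summary of size $\log\binom{n+\pi(m)-1}{n}$. Both $K$ and $\pi(m)$ are $2^{(1/4+o(1))m^2}$, so the leading exponent is optimal. The bound applies in particular to any subset approximation of $SP$ that is nonempty whenever $SP$ is.

### Weak possible winners

For weak possible winners, there is a trade-off between the number of counters and the quality of the answer.

**Theorem 4.**

1. *For $1\le k<m$, a tally with $\binom m{k+1}\pi(k+1)$ counters gives an $m/(k+1)$-approximation of $WP$.*
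2. *For $3\le k<m$, let $r=\lfloor(k+1)/2\rfloor$ and*
$$K=\binom m{k+1}\,2^{\lfloor(r-2)^2/4\rfloor}.$$
*To separate $|WP|\le k$ from $WP=\Omega$, a tally needs at least $K-1$ counters, and a summary for $n$ agents needs size at least $\log\binom{n+K-1}{n}$. The same bounds hold for any approximation ratio below $m/k$.*

**Proof:** *First item.* For each set of $k+1$ candidates and each partial order on that set, count the ballots with that restriction.

Let $X$ be a set of $k$ candidates. In any tournament, the top cycle is contained in $X$ iff no $y\notin X$ is in the top cycle of the subtournament on $X\cup\{y\}$. To see this, suppose first that the top cycle is contained in $X$. Such a $y$ would reach it and so belong to it, a contradiction. Conversely, if there is no such $y$, no outsider beats a member of the top cycle of the subtournament on $X$. That set then beats all other candidates.

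The completions of a restricted profile are exactly the restrictions of the completions. Hence $WP(P)\subseteq X$ iff no $y\notin X$ is a weak possible winner of $P$ restricted to $X\cup\{y\}$. The counters determine this condition.

If some $k$-set contains $WP(P)$, output the intersection of all such sets, which equals $WP(P)$ because $k<m$. Otherwise $|WP(P)|\ge k+1$, and we output $\Omega$.

*Second item, $k$ odd.* Here $k+1=2r$. Let $p=\lfloor r/2\rfloor-1$ and $q=\lceil r/2\rceil$, so that $r=p+q+1$. For each set $Z$ of $k+1$ candidates, fix a division of $Z$ into a set $D_Z$ of $r$ disjoint pairs. Call them *selectors* $e_0,\dots,e_q$ and *items* $f_1,\dots,f_p$.

Consider the sequences $X=(X_0,\dots,X_q)$ of subsets of $[p]$ with $X_0=\emptyset$ and $\bigcup_jX_j=[p]$. Their number is
$$(2^q-1)^p\ge2^{p(q-1)}=2^{\lfloor(r-2)^2/4\rfloor}.$$
On $Z$, the ballot $R_{Z,X}$ is given by the digraph in which any two selectors conflict, and $e_j$ conflicts with $f_i$ iff $i\notin X_j$. There are no other arcs. The candidates outside $Z$ are totally ordered below all of $Z$.

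Write $w(X_j)=\sum_{i\in X_j}w(f_i)$. By Lemma 2, whenever $w(e_0)$ is at least the total value of the items,
$$h_{R_{Z,X}}(w)=\max_{0\le j\le q}\big(w(e_j)+w(X_j)\big).\tag{3}$$

To define the probe for $(Z,X)$, set
$$w(f_i)=(p+1)2^i,\qquad H=\sum_{i=1}^p\big(w(f_i)+1\big),\qquad w(e_j)=H-w(X_j),$$
and let
$$\Lambda_{Z,X}(R)=\sum_{J\subseteq D_Z}(-1)^{|J|}h_R(w+\mathbf 1_J).\tag{4}$$
We evaluate it on $R=R_{Z',X'}$.

Suppose $Z'\ne Z$. Some candidate in $Z\setminus Z'$ is comparable in $R$ to every other candidate. A pair $e\in D_Z$ containing it is granted either always or never. Adding $e$ to $J$ therefore changes $h_R$ by a constant. Since $D_Z$ contains another pair, the alternating sum (4) is zero.

Suppose $Z'=Z$. By the choice of $H$, (3) applies to every term. Fix the set $I\subseteq[p]$ of indices of the items in $J$, and sum over the selectors. By (1), the result is nonzero iff the numbers
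$$H-w(X_j)+w(X'_j)+|I\cap X'_j|,\qquad 0\le j\le q,$$
are all equal. The number for $j=0$ is $H$. Item values are multiples of $p+1$ and have distinct subset sums, while $|I\cap X'_j|\le p$. So equality holds iff $X'_j=X_j$ and $I\cap X'_j=\emptyset$ for all $j$. As the $X'_j$ cover $[p]$, this means $X'=X$ and $I=\emptyset$.

Thus (4) is nonzero exactly when $(Z',X')=(Z,X)$. Each $D_Z$ lies on a path with $k+1$ candidates, so Lemma 1(1) and Lemma 3 give the bounds.

*Second item, $k$ even.* Now $Z$ has one candidate $v$ left over. We leave it incomparable to the rest of $Z$, and otherwise define $R_{Z,X}$ as before. In $D_Z$, replace $e_0=(s,t)$ by $(s,v)$ and $(v,t)$, each with value $H$. The set $D_Z$ still covers $Z$ and lies on a path through $Z$. Define the probe by (4). The case $Z'\ne Z$ is unchanged.

For $Z'=Z$, let the two new pairs have values $\alpha$ and $\beta$. The best position of $v$ earns $\alpha+\beta$ if $s>t$, and $\max(\alpha,\beta)$ otherwise. So $h_R$ is $\max(\alpha,\beta)$ plus the expression (3) for $X'$ with $w(e_0)=\min(\alpha,\beta)$.

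The first term cancels in (4), since it does not depend on $e_1$. Write the second as $g(\min(\alpha,\beta))$, with the other values fixed. The four choices for the new pairs contribute
$$g(H)-g(H)-g(H)+g(H+1)=-\big(g(H)-g(H+1)\big).$$
The probe is therefore the negative of the one computed for odd $k$, and the conclusion is the same. □

**Corollary 1.** *Fix an integer $c\ge3$. For large $m$, the best approximation ratio for $WP$ achievable by tallies with $O(m^c)$ counters is exactly $m/c$. The least number of counters that determine $WP$ lies between $2^{m^2/16-O(m)}$ and $2^{m^2/4+O(m)}$.*

**Proof:** For the first statement, use item 1 with $k=c-1$ and item 2 with $k=c$. For the second, use both items with $k=m-1$. □

## Interaction and randomization

A summary is a single deterministic message. We next show that two districts cannot save more than a constant factor by holding a randomized conversation.

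**Theorem 5.** *Let $m$ be sufficiently large and $n\le2^{m/10}$. Two parties hold profiles $P_1$ and $P_2$ of $n$ agents each. There is a fixed profile $Q$ such that deciding whether $WP(P_1+P_2+Q)=\Omega$, with error probability at most $1/3$, requires $\Omega(nm^2)$ bits of communication. The same holds, with another $Q$, for deciding whether $SP(P_1+P_2+Q)=\emptyset$.*

**Proof:** Let $\ell=\lceil\log n\rceil+1$ and $q=\lfloor m/100\rfloor$. Index the agents of each party by the same $n$ words $v\in\{0,1\}^\ell$, all with first bit 0. The parties hold sets $B_v\subseteq[q]^2$ and $B'_v\subseteq[q]^2$, respectively. By (F4), deciding whether $B_v\cap B'_v\ne\emptyset$ for some $v$ takes $\Omega(nq^2)$ bits.

Take the following disjoint pairs in $S\times T$: a pair $z$, pairs $e_{b,c}$ for $b\in[\ell]$ and $c\in\{0,1\}$, and pairs $f_i,f'_i,g_i,g'_i$ for $i\in[q]$. For large $m$, their number $1+2\ell+4q$ is less than $m/4$. In every agent's digraph, $z$ conflicts with all other pairs. The remaining arcs are as follows.

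- Agent $v$ of the first party has a loop on each $e_{b,1-v_b}$. Each $f_i$ conflicts with $f'_i$, and each $g_j$ with $g'_j$. Also, $f_i$ conflicts with $g_j$ when $(i,j)\notin B_v$.
- Agent $v$ of the second party has a loop on each $e_{b,v_b}$. The pairs $f_1,\dots,f_q$ form a directed cycle, and so do $g_1,\dots,g_q$. Also, $f'_i$ conflicts with $g'_j$ when $(i,j)\notin B'_v$.

Demand $2n-2$ on $z$ and 1 on each of the other pairs.

Suppose the demand is met. Then at most two agents grant demanded pairs other than $z$. Only the first party can grant $e_{1,0}$, and only the second can grant $e_{1,1}$, so there is one such agent from each party. Together they grant every $e_{b,c}$, so they have the same index $v$.

By Lemma 2, the second agent must omit some $f_i$ and some $g_j$. The first grants both, so $(i,j)\in B_v$. It then cannot grant $f'_i$ or $g'_j$. The second agent grants both of those, so $(i,j)\in B'_v$.

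Conversely, let $(i,j)\in B_v\cap B'_v$. Agent $v$ of the first party grants all $e_{b,v_b}$, the pairs $f_i$ and $g_j$, and all primed pairs except $f'_i$ and $g'_j$. Agent $v$ of the second party grants the remaining pairs other than $z$. Both sets are acyclic in the respective digraphs. All other agents grant $z$.

The demand does not depend on the inputs, so Lemma 1 supplies the two profiles $Q$. □

## Fair possible winners

Pini et al. (2008) also define the sets $FWP$ and $FSP$ of *fair* weak and strong possible winners, for which the agenda must be balanced. We assume here that $m$ is a power of two, so that every candidate plays in the first round.

**Lemma 4.** *Let $\tau$ be a demand on disjoint pairs $(s_1,t_1),\dots,(s_r,t_r)$, with $1\le r<m/4$, and let $A$ be any other candidate. For every $n$ there are complete profiles $Q_1,Q_2$ such that, for all profiles $P$ of $n$ agents,*
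$$P\text{ meets }\tau\iff A\in FWP(P+Q_1)\iff A\notin FSP(P+Q_2).$$

**Proof:** As in Lemma 1, we make $s_i$ beat $t_i$ iff the demand on that pair is reached, and we fix all other contests.

For $Q_1$, use the order
$$t_1>\dots>t_r>A>\text{the others}>s_r>\dots>s_1.$$
If every $s_i$ beats $t_i$, then $A$ wins any balanced agenda that matches each $s_i$ with $t_i$ in the first round.

Conversely, suppose $A$ wins a balanced agenda. We show by induction that $s_i$ beats $t_i$ in the first round. Someone eliminates $t_i$. The candidates $t_j$ with $j<i$ win no match, so it must be $s_i$. Hence $s_i$ wins its first match. It can beat only $t_i$ and the $s_j$ with $j<i$, and the latter already have other first-round opponents. This completes the induction.

For $Q_2$, choose a set $U$ of $m/4$ candidates containing all $s_i$, but neither $A$ nor any $t_i$. Let one member of $U$, not an $s_i$, lose to the rest of $U$. The remaining members are odd in number, so we can give them a tournament invariant under a cyclic rotation. One of them wins a balanced agenda on $U$, and by symmetry each of them does.

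Order $\Omega\setminus U$ transitively, with $A$ first and the $t_i$ next. Let $U$ win all contests against $\Omega\setminus U$ other than the demanded ones. In a completion that meets $\tau$, the set $U$ beats everyone else, so $A$ wins no agenda.

In any other completion, some $t_i$ beats $s_i$. Fill one quarter of the agenda with $U$ so that $s_i$ wins it. Fill the other quarter of that half with $t_i$ and the last $m/4-1$ candidates of $\Omega\setminus U$. Then $t_i$ wins this half, $A$ wins the other half, and $A$ beats $t_i$. □

**Theorem 6.** *Let $m\to\infty$ through powers of two, and let $F$ be $FWP$ or $FSP$.*

1. *For $\log n=o(m)$, the least size of a summary for $n$ agents that determines $F$ is $(1/4+o(1))nm^2$.*
2. *The least number of counters in a tally that determines $F$ is $2^{\Theta(m^2)}$.*
3. *In the setting of Theorem 5, deciding whether a given candidate is in $F$ requires $\Omega(nm^2)$ bits.*

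**Proof:** The upper bounds follow from (F2). For the lower bounds, use Lemma 4 in place of Lemma 1. The demands in Theorems 1 and 5 use fewer than $m/4$ disjoint pairs, which gives items 1 and 3. For item 2, use the ballots and probes of Theorem 4 with $r=m/4-1$, $k=2r-1$ and a single set $Z$. □

## Related work

The closest work is that of Pini et al. (2008). They compare winners defined from profiles with the winners that Lang et al. (2007) define from majority graphs. The comparison is continued by Pini et al. (2011) and Lang et al. (2012). These papers show that one particular summary loses information, and they prove computational hardness for weighted votes. Our bounds apply to every summary and need no complexity assumption. The ballot in Theorem 2, which can grant either of two pairs but not both, comes from the number-partitioning reduction of Pini et al. (2008).

The size of summaries is known as *compilation complexity*. It was introduced by Chevaleyre et al. (2009), developed by Xia and Conitzer (2010), and extended to multi-winner rules by Karia and Lang (2024). For complete rankings and rules based on pairwise majorities, it never exceeds $O(m^2\log(n+1))$. We know of no earlier lower bound beyond that order for the winners studied here. Tallies follow the additive form of generalized scoring rules (Xia and Conitzer 2008), with an unrestricted final decision. The communication complexity of voting with complete preferences was studied by Conitzer and Sandholm (2005).

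Dey, Misra and Narahari (2016) show that possible winner problems for several other rules have no kernel polynomial in $m$, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. A kernel sees the whole instance but has limited time, whereas a summary has unlimited time but does not see the later ballots. Setting pairwise thresholds with additional complete ballots, as we do in Lemma 1, is standard in this literature (Xia and Conitzer 2011).

Halpern, Hossain and Tucker-Foltz (2024) ask which rules can be computed from the restrictions of complete rankings to small sets of candidates. They use a parity construction to obtain indistinguishable profiles. Theorem 4(1) uses the analogous statistics for partial orders, and Theorem 4(2) compares them with all other tallies.

Finally, Lemma 3 rests on the classical additivity of support functions under Minkowski sums. Identity (1) is an elementary relative of the fact that a maximum of many arguments is not a linear combination of maxima of fewer (Koutschan et al. 2023).

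## Conclusions

We have measured how much of a profile of partial orders must be kept in order to reason about possible winners. For unweighted agents:

- storing every ballot is asymptotically optimal when there are $2^{o(m)}$ agents;
- deciding whether a strong possible winner exists needs as many counters as there are partial orders, up to lower-order terms in the exponent;
- polynomially many counters improve on the trivial approximation of the weak possible winners by only a constant factor.

Some questions remain open. For tallies that determine $WP$, we have placed the coefficient of $m^2$ in the exponent only between $1/16$ and $1/4$. Our interactive bound covers at most $2^{m/10}$ agents per party. Our constructions also use contests decided by one vote, and they allow the later ballots to outnumber the summarized ones. It would be useful to know how much can be saved when margins are large or few agents have yet to vote.
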